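# SHARP QUANTITATIVE ADMISSIBILITY OF THE USUAL CONFIDENCE INTERVAL IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## Summary

We study confidence sets for one linear combination of the coefficients of a normal linear regression with unknown error variance. A competitor to the usual interval must keep the nominal coverage, and its expected length may nowhere exceed $1+\epsilon$ times the usual one. We determine the largest proportional saving in expected length that it can achieve when $q$ given linear restrictions on the coefficients hold. As $\epsilon\downarrow0$, this saving is
$$\{\rho\,C_q+o(1)\}\sqrt\epsilon\,\{\log(1/\epsilon)\}^{q/2},$$
where $\rho$ is a multiple correlation determined by the design and $C_q$ is explicit. The competitors are arbitrary and may be randomized. We also bound their distance from the usual interval. The case $\epsilon=0$ gives strong admissibility among all confidence sets.

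*Keywords:* admissibility; confidence interval; expected length; Turán problem; uncertain prior information.

## 1. Introduction

The data follow the model $Y\sim N(X\beta,\sigma^2I_n)$, where the $n\times p$ design matrix has rank $p<n$ and neither $\beta$ nor $\sigma$ is known. Put $m=n-p$, and write $\hat\beta$ and $\hat\sigma^2$ for the customary unbiased estimators. Inference concerns $\theta=a^T\beta$, with $a\ne0$. If $\hat\Theta=a^T\hat\beta$ has variance $\sigma^2v_{11}$ and $t(m)$ is the $1-\alpha/2$ quantile of $t_m$, the usual interval is
$$I=\big[\hat\Theta\pm t(m)\sqrt{v_{11}}\,\hat\sigma\big].$$

Kabaila, Giri & Leeb (2010) showed that no interval in a class $\mathcal D$, introduced by Kabaila & Giri (2009), dominates $I$ in coverage and expected length. In the terminology of Joshi (1969), who treated known variance, $I$ is strongly admissible within $\mathcal D$. Leeb & Kabaila (2017) allowed arbitrary competitors, and also two-dimensional parameters, but compared expected sizes conditionally on $\hat\sigma$. Their Remark 3.5 leaves the unconditional comparison open.

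Admissibility says that a saving at one parameter value must be paid for at another, but it does not give the price. Kabaila & Giri (2013, Remark 5.6 of the arXiv version) studied the price numerically, by minimizing the expected length under a linear restriction subject to a bound on the maximum scaled expected length. Related problems in point estimation go back to Hodges & Lehmann (1952) and Bickel (1983).

Our main result, in Section 3, gives the exact asymptotic price among all confidence sets. Section 2 specifies the competitors. Section 4 shows that, for a single restriction, the optimum is asymptotically attained within $\mathcal D$.

## 2. Description of the class $\mathcal A(\epsilon)$

As in Joshi (1969), a confidence procedure is a jointly measurable function $\varphi(Y,\theta')\in[0,1]$, the probability of including $\theta'$ when $Y$ is observed. Its coverage is $E_{\beta,\sigma}\varphi(Y,\theta)$ and its length is $\int\varphi(Y,\theta')\,d\theta'$. Let $\varphi_I$ represent $I$, and put
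$$e(\beta,\sigma)=\frac{E_{\beta,\sigma}(\text{length of }\varphi)}{E_{\beta,\sigma}(\text{length of }I)}.$$
The class $\mathcal A(\epsilon)$ consists of all procedures that have coverage at least $1-\alpha$ and satisfy $e(\beta,\sigma)\le1+\epsilon$, for every $(\beta,\sigma)$.

Let $\tau=H(\beta-\beta_0)$, where $\beta_0$ is given and $H$ is a given $q\times p$ matrix of rank $q\ge1$. Let $\rho\in[0,1]$ be the multiple correlation of $\hat\Theta$ with $\hat\tau=H(\hat\beta-\beta_0)$. The best saving that can be guaranteed when $\tau=0$ is
$$G(\epsilon)=\sup_{\varphi\in\mathcal A(\epsilon)}\ \inf_{(\beta,\sigma):\,\tau=0}\{1-e(\beta,\sigma)\}.$$

Sufficiency and an affine change of coordinates give the canonical form used in the proofs. The design matrix plays no further part, and we reuse the letter $X$. We observe independent
$$X\sim N(\theta,\sigma^2),\qquad Z\sim N(\eta,\sigma^2I_{p-1}),\qquad S\sim\sigma\chi_m,$$
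and $I=[X\pm cS]$ with $c=t(m)/\sqrt m$. With $\mu=(\theta,\eta)$, we have $\tau=P\mu$ and $\hat\tau=P(X,Z)$. Here $P$ has orthonormal rows and first column $\rho e_1$, where $e_1$ is the first coordinate vector of $\mathbb R^q$. The class $\mathcal A(\epsilon)$ is preserved by translations, changes of scale and averaging.

## 3. Main result

Let $R\sim\chi_{m+1}$, so that $E(R)=\sqrt2\,\Gamma(m/2+1)/\Gamma((m+1)/2)$. Define
$$\kappa=1+c^2,\qquad B=2E(R)\sqrt{\frac{2\kappa}{m+1}},\qquad \gamma_q=(2\pi c^2)^{(q-1)/2},\qquad C_q=\frac{B\gamma_q}{(4\pi)^q\,\Gamma(1+q/2)}.$$

**Theorem 1.** *For all $m\ge1$, $0<\alpha<1$ and $1\le q\le p$,*
$$\lim_{\epsilon\downarrow0}\frac{G(\epsilon)}{\sqrt\epsilon\,\{\log(1/\epsilon)\}^{q/2}}=\rho\,C_q .$$
*The limit is unchanged if the saving is required at only one fixed value of $\sigma$. It is also unchanged if only nonrandomized intervals are allowed.*

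The upper bound is proved in Appendix B and the lower bound in Appendix C.

When $\rho>0$, the least worst-case excess in expected length that buys a small saving $g$ is therefore asymptotic to
$$\frac{g^2}{\rho^2C_q^2\,\{2\log(1/g)\}^q}.$$
The factor $\rho$ in Theorem 1 quantifies the finding of Kabaila & Giri (2013) that their intervals improve as the correlation grows. When $\rho=0$, the theorem shows that $G$ is of smaller order, but does not identify that order.

Taking $q=p$, so that $\rho=1$, and using translation and scale invariance, we obtain a sharp bound at individual parameter values.

**Corollary 1.** *As $\epsilon\downarrow0$,*
$$\sup_{\varphi\in\mathcal A(\epsilon)}\ \sup_{\beta,\sigma}\{1-e(\beta,\sigma)\}\sim C_p\sqrt\epsilon\,\{\log(1/\epsilon)\}^{p/2}.$$

Thus each nuisance coefficient contributes a factor $\sqrt{\log(1/\epsilon)}$, even in an orthogonal design.

The proof of Theorem 1 uses the following stability result, which is proved in Appendix A.

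**Theorem 2.** *There are $C,\epsilon_0>0$, depending only on $(m,p,\alpha)$, such that for $0<\epsilon\le\epsilon_0$, all $\varphi\in\mathcal A(\epsilon)$ and all $(\beta,\sigma)$,*
$$E_{\beta,\sigma}\int|\varphi-\varphi_I|\,d\theta'\le C\epsilon^{1/4}\sqrt{\log(1/\epsilon)}\ E_{\beta,\sigma}(\text{length of }I).$$

Letting $\epsilon\downarrow0$ gives the next statement.

**Corollary 2.** *Every member of $\mathcal A(0)$ equals $\varphi_I$ almost everywhere. That is, $I$ is strongly admissible among all confidence procedures.*

This contains Theorem 1 of Kabaila, Giri & Leeb (2010) and the one-dimensional case of Theorem 2.4 of Leeb & Kabaila (2017).

## 4. Optimality result for the class $\mathcal D$

Let $q=1$ and $0<\rho<1$, and write $\operatorname{Var}(\hat\tau)=\sigma^2v_{22}$. For this $\tau$, the members of $\mathcal D$ are the intervals
$$\Big[\hat\Theta-\sqrt{v_{11}}\,\hat\sigma\,b(x)\ \pm\ \sqrt{v_{11}}\,\hat\sigma\,s(|x|)\Big],\qquad x=\frac{\hat\tau}{\hat\sigma\sqrt{v_{22}}}.$$
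Here $b$ is odd, $s$ is positive, and both are bounded with finitely many discontinuities. The interval must coincide with $I$ when $|x|\ge d$, for some finite $d$.

**Theorem 3.** *The limit in Theorem 1, which here equals $\rho B/(2\pi^{3/2})$, is unchanged if $\mathcal A(\epsilon)$ is replaced by $\mathcal A(\epsilon)\cap\mathcal D$.*

To first order, then, nothing is lost by confining attention to $\mathcal D$, provided that $d$ may depend on $\epsilon$. The proof is in Appendix D.

## Appendix A: Proof of Theorem 2

In all appendices, $\epsilon$ is small and $C$ denotes constants that do not depend on $\epsilon$, the procedure or the true parameter. We write $\phi_v$ for the normal density with mean zero and covariance $v$ times the identity, in the relevant dimension. For $v=0$ it is a point mass. Integrals over $\mathbb R^0$ are omitted, and $\hat f(\xi)=\int e^{-i\xi\cdot y}f(y)\,dy$.

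We begin with an integrated inequality, in the manner of Blyth (1951) and Joshi (1969). The device of equalizing variances by giving the means normal distributions is that of Lehmann & Stein (1948). Put
$$F(s)=e^{-s^2/2},\qquad I_j=\int_0^\infty s^jF(s)\,ds,\qquad r=\sqrt{\{(x-\theta)^2+s^2\}/\kappa}.$$
Then $I_{m+1}/I_m=E(R)$, and $\theta\in[x\pm cs]$ if and only if $r\le s$. For $\varphi\in\mathcal A(\epsilon)$ define
$$\bar\varphi(x,s,\theta)=\int\varphi(x,z,s,\theta)\phi_\kappa(z)\,dz,\qquad \Delta=\bar\varphi-\varphi_I,\qquad \bar e(\theta)=\int e((\theta,\eta),1)\phi_{c^2}(\eta)\,d\eta .$$

**Lemma 1.** *Uniformly in $T\ge1$,*
$$\int_{-T}^T(1-\bar e)\,d\theta+\frac1{4cI_m}\iiint_{|x|+cs\le T-1}|\Delta|\,|F(s)-F(r)|\,s^{m-1}\,d\theta\,dx\,ds\le B\sqrt\epsilon+C\epsilon .$$

*Proof.* For $\sigma^2\le\kappa$, the coverage and scaled expected length of $\bar\varphi$ are the averages of those of $\varphi$ over $\eta\sim N(0,(\kappa-\sigma^2)I_{p-1})$. They therefore obey the same constraints. The coverage constraint at $\sigma^2=\kappa/\lambda$ reads
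$$\iint\Delta\,e^{-\lambda r^2/2}s^{m-1}\,dx\,ds\ge0\qquad(\theta\in\mathbb R,\ \lambda\ge1).\tag{1}$$

For small $b>0$, let $M(x,s)=F(s+b(|x|-T)_+)$. If $N$ is standard normal and $t\ge0$, then $e^{-ts}=E\exp\{-s^2t^2/(2N^2)\}$. Hence
$$M(x,s)=\int_{[1,\infty)}e^{-\lambda s^2/2}\,\pi_x(d\lambda)$$
for positive measures $\pi_x$, where $\pi_x$ is the unit mass at 1 when $|x|\le T$. Define
$$K_z=\operatorname{sgn}(r-s)\{M(x-z,s)-M(\theta-z,r)\},\qquad Q=\int\phi_1(z)\iiint|\Delta|K_z\,s^{m-1}\,d\theta\,dx\,ds\,dz .$$
We bound $Q$ on both sides.

*Upper bound.* Almost everywhere, $|\Delta|\operatorname{sgn}(r-s)=\Delta$. The term involving $M(\theta-z,r)$ is absolutely integrable, and by (1) its contribution to $Q$ is nonpositive. The other term is absolutely integrable by the length constraint. On putting $x'=x-z$, it becomes
$$\int dx'\int\pi_{x'}(d\lambda)\iiint\Delta\,\phi_1(x-x')e^{-\lambda s^2/2}s^{m-1}\,d\theta\,dx\,ds .$$
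Since $\phi_1=\phi_{1/\lambda}*\phi_{1-1/\lambda}$, the triple integral is $2c\int s^me^{-\lambda s^2/2}ds$ times an average of values of $e-1$. This average is $\bar e(x')-1$ for $|x'|\le T$, and it is always at most $\epsilon$. Also,
$$\int_{|x|>T}\int_0^\infty s^mM(x,s)\,ds\,dx=\frac{2I_{m+1}}{b(m+1)}.$$
Therefore
$$Q\le-2cI_m\int_{-T}^T(1-\bar e)\,d\theta+\frac{4c\epsilon I_{m+1}}{b(m+1)}.\tag{2}$$

*Lower bound.* Fix $s$ and $u=\theta-x$, and hence $r$. For $y>0$, consider the sets
$$\{x:M(x,s)>F(y)\}\qquad\text{and}\qquad\{x:M(x+u,r)>F(y)\}.$$
They are empty for $y\le s$ and $y\le r$, respectively. Otherwise they are intervals with centres $0$ and $-u$ and half-lengths $T+(y-s)/b$ and $T+(y-r)/b$. The part of the shorter set outside the longer has measure at most $(|u|-|r-s|/b)_+$, and it is empty unless $y>s$. Integrating over the levels $F(y)$ bounds the negative part of $K_z$:
$$\int(K_z)_-\,dx\le F(s)(|u|-|r-s|/b)_+ .$$
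Substitute $u=sv$, and write $r_0(v)=\sqrt{(1+v^2)/\kappa}$. Then
$$\iiint(K_z)_-\,s^{m-1}\le I_{m+1}\int\Big(|v|-\frac{|r_0(v)-1|}b\Big)_+dv=I_{m+1}\{2c\kappa b+O(b^2)\}.\tag{3}$$
The last equality holds because the integrand vanishes outside $O(b)$ neighbourhoods of $\pm c$, and $|r_0'(\pm c)|=c/\kappa$.

If $|z|\le1$ and $|x|+cs\le T-1$, then $M(x-z,s)=F(s)$. Moreover $M(\theta-z,r)\le F(r)$, with equality when $r\le s$. So $K_z\ge|F(s)-F(r)|$ there. Since $|\Delta|\le1$ and $\int_{-1}^1\phi_1>1/2$, it follows that $Q$ is at least half the triple integral in the lemma, minus the right side of (3).

Comparison with (2) bounds the left side of the lemma by
$$E(R)\Big\{\frac{2\epsilon}{b(m+1)}+\kappa b+O(b^2)\Big\}.$$
Take $b^2=2\epsilon/\{\kappa(m+1)\}$. ∎

We now prove Theorem 2. By invariance, assume that $\mu=0$ and $\sigma=1$. Let
$$d(x,s)=\int_{|\theta-x|\le cs}|\Delta|\,d\theta\le2cs.$$
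We have $|\varphi-\varphi_I|=\varphi-\varphi_I+2(\varphi_I-\varphi)_+$ and $\phi_1\le C\phi_\kappa$. Thus the expectation to be bounded is at most $C\epsilon+CE\,d(X,S)$.

For $|\theta-x|\le cs$,
$$F(r)-F(s)\ge F(s)\frac{s^2-r^2}{2}\ge F(s)\frac{cs\,(cs-|\theta-x|)}{2\kappa}.$$
Since $|\Delta|\le1$, the integral of $|\Delta|(cs-|\theta-x|)$ over this range is at least $d^2/4$. Apply Lemma 1 with $T=\epsilon^{-1/2}$ and use $1-\bar e\ge-\epsilon$, to obtain
$$\iint_{|x|+cs\le T-1}d^2s^mF(s)\,dx\,ds\le C\sqrt\epsilon .$$
By the Cauchy–Schwarz inequality, the event $\{|X|+cS\le T-1,\ S\ge\epsilon\}$ contributes to $E\,d(X,S)$ at most
$$C\epsilon^{1/4}\Big(\int_\epsilon^\infty s^{m-2}F(s)\,ds\Big)^{1/2}\le C\epsilon^{1/4}\sqrt{\log(1/\epsilon)}.$$
Its complement contributes $O(\epsilon)$, because $d\le2cs$. ∎

## Appendix B: Proof of the upper bound in Theorem 1

Put
$$K^2=\frac{\log(1/\epsilon)}{\pi},\qquad \omega_q=\frac{\pi^{q/2}}{(4\pi)^q\,\Gamma(1+q/2)}.$$
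Lemma 1 bounds the integral of the saving. We show that the saving contains essentially no frequencies above $K$, which limits the height of its peak through the following result. It is due to Siegel (1935); see also Gorbachev (2001) and Kolountzakis & Révész (2003, Section 3).

> If $f$ is continuous, positive definite and supported in the closed unit ball $\mathbb B$ of $\mathbb R^q$, then $\int f\le2^{-q}\operatorname{vol}(\mathbb B)f(0)$. Equivalently, $(2\pi)^{-q}\int f\le\omega_qf(0)$.

Let $\varphi\in\mathcal A(\epsilon)$ satisfy $1-e(\mu,1)\ge g$ whenever $P\mu=0$. We must show that
$$g\le\{\rho B\gamma_q\omega_q+o(1)\}\sqrt\epsilon\,K^q.\tag{4}$$

**Reduction to a function of $\tau$.** We use the Hunt–Stein argument (Lehmann & Romano, 2005, Chapter 8). Average the translates of $\varphi$ over expanding balls in $\ker P$, and take a weak* limit point in $L^\infty$. The limit is almost everywhere invariant under each of these translations. Upper bounds on expected length pass to the limit, by truncation and monotone convergence.

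For each $(\eta,\sigma)$, the coverage constraint passes to the limit for almost every $\theta$. Since coverage is continuous in $(\eta,\sigma)$, a single null set of values of $\theta$ contains all the exceptions. Redefine the limit to be 1 on that set. We may therefore assume that the length of $\varphi$ is almost everywhere a function $\ell(\hat\tau,S)$.

Write $g_v(\tau)$ for $1-e$ at $\sigma^2=v$, and put $D=\epsilon+g_1\ge0$. Then $g\le D(0)$, and $g_v=w_v*\phi_v$, where
$$w_v(y)=\frac{v^{-(m+1)/2}}{2cI_m}\int_0^\infty\{2cs-\ell(y,s)\}s^{m-1}e^{-s^2/(2v)}\,ds .$$
This formula also defines $w_v$ for complex $v$ with $\operatorname{Re}v>0$.

**Two estimates.** Let $\|f\|=\sup_z\int_{|y-z|\le1}|f(y)|\,dy$. Let $p_T$ be the density of the image under $P$ of the measure $1_{|\theta|\le T}\,d\theta\,\phi_{c^2}(\eta)\,d\eta$. Given $\theta$, the vector $P\mu$ is normal with mean $\rho\theta e_1$ and covariance $c^2(I_q-\rho^2e_1e_1^T)$. Hence $p_T$ is continuous and positive near 0, and $1/p_T(0)\to\rho\gamma_q$ as $T\to\infty$. Lemma 1, translated and rescaled, gives
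$$\int(\epsilon+g_v)(z+\sqrt v\,\tau)\,p_T(\tau)\,d\tau\le B\sqrt\epsilon+CT\epsilon\qquad(z\in\mathbb R^q,\ v>0).\tag{5}$$
With $T=1$, this bounds the average of $\epsilon+g_v\ge0$ over every ball whose radius is a small fixed multiple of $\sqrt v$. Integrating over the centres yields
$$\|g_v\|\le C\sqrt\epsilon\qquad(0<v\le1).\tag{6}$$

Next fix $0<a<1$ and $0<t_1<\pi/2$. Let $v=a/\cos t$, where $0\le\operatorname{Re}t\le t_1$. Since $\operatorname{Re}\cos t\ge\cos t_1\max(1,|\cos t|)$, the number $v'=1/\operatorname{Re}(1/v)$ satisfies $v'\le C\min(1,|v|)$. Theorem 2 at variance $v'$ then gives $|w_v|*\phi_{v'}\le CK\epsilon^{1/4}$ everywhere. A further convolution raises the variance to a fixed constant, and so
$$\|w_v\|\le CK\epsilon^{1/4}\tag{7}$$
uniformly on this strip. The same argument gives (7) for $v=1$.

**Lemma 2.** *Let $\hat\psi$ be smooth with compact support in $\{|\xi|>1\}$, and put $\psi_K(\tau)=\psi(K\tau)$. Then $\int D\psi_K=o(\sqrt\epsilon)$, uniformly in $\varphi$.*

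*Proof.* Let the support lie in $\{|\xi|\ge r_1\}$, where $r_1>1$, and put $N=r_1^2K^2/2$. Bounding the derivatives of the Fourier transform in $L^1$ gives
$$|\psi_K*\phi_u(y)|\le K^Ce^{-uN}(1+|y|)^{-q-1}\qquad(0\le u\le1).$$
Choose $a$ near 1 and $t_1$ near $\pi/2$, so that $at_1r_1^2\ge\pi/2$ and $t_0=\arccos a<t_1$. Then $e^{Nat_1}\ge\epsilon^{-1/4}$.

The function
$$h(v)=\epsilon^{-1/2}e^N\int w_v\,(\psi_K*\phi_1)$$
is analytic for $\operatorname{Re}v>0$, by dominated convergence. By (7), $|h(a/\cos t)|\le K^C\epsilon^{-1/4}$ on the strip. For $0<v\le1$, the integral equals $\int g_v(\psi_K*\phi_{1-v})$, so (6) gives $|h(v)|\le K^Ce^{Nv}$.

Define $\Psi(t)=a\{t+\tan(\pi/4-t/2)\}$. On the strip, $\operatorname{Re}\Psi(t)\ge a\operatorname{Re}t$. On the imaginary axis, $\operatorname{Re}\Psi(t)=a/\cos t\in(0,a]$. Thus $h(a/\cos t)e^{-N\Psi(t)}$ is bounded on the strip and has modulus at most $K^C$ on both edges. By the Phragmén–Lindelöf principle, the same bound holds at $t_0$. Hence
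$$\epsilon^{-1/2}\Big|\int g_1\psi_K\Big|=e^{-N}|h(1)|\le K^Ce^{N(\Psi(t_0)-1)}=K^Ce^{-Na(\tan t_0-t_0)}\to0 .$$
Since $\int\psi=0$, we may replace $g_1$ by $D$. ∎

**Completion of the proof.** Define positive measures $\nu_\epsilon$ by $\int\psi\,d\nu_\epsilon=\epsilon^{-1/2}\int D\psi_K$. By (5), the mass of each fixed ball has upper limit at most $B/p_T(0)$. So any sequence of procedures with $\epsilon\to0$ has a subsequence along which $\nu_\epsilon$ converges vaguely to a measure $\nu$, and
$$\nu(\mathbb R^q)\le\rho B\gamma_q .$$
The convergence extends to Schwartz functions $\psi$, because (6) gives
$$\int_{|y|>L}|\psi|\,d\nu_\epsilon\le \frac{C}{L\sqrt\epsilon}\int D(\tau)(1+|\tau|)^{-q-1}d\tau\le \frac CL .$$
By Lemma 2, the positive definite function $\hat\nu$ is supported in the unit ball.

Now take $\psi$ even, with $\hat\psi$ smooth, compactly supported and equal to 1 on $\{|\xi|\le2\}$. Then
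$$D(0)-K^q\int D\psi_K=\int w_1\,(\phi_1-K^q\psi_K*\phi_1).$$
The last factor has Fourier transform $e^{-|\xi|^2/2}\{1-\hat\psi(\xi/K)\}$, so it is bounded by $K^Ce^{-2K^2}(1+|y|)^{-q-1}$. Since $e^{-2K^2}=\epsilon^{2/\pi}$, the right side is $o(\sqrt\epsilon)$ by (7). Along the subsequence, Siegel's inequality gives
$$\frac{D(0)}{\sqrt\epsilon\,K^q}\to\int\psi\,d\nu=(2\pi)^{-q}\int\hat\nu\le\omega_q\,\rho B\gamma_q .$$
This proves (4). ∎

## Appendix C: Proof of the lower bound in Theorem 1

Since $G\ge0$, we may assume that $\rho>0$. Fix $0<\delta<1/4$. Constants may now depend on $\delta$. We construct an interval
$$J=\big[X-S\{c+u_-(\hat\tau/S)\},\ X+S\{c+u_+(\hat\tau/S)\}\big].\tag{8}$$
Its coverage and scaled expected length depend only on $\tau/\sigma$, so we take $\sigma=1$.

Define $\mathcal Lf(\tau)=Ef((\tau+U)/R)$, where $U\sim N(0,I_q)$ is independent of $R$. Weighting the $\chi_m$ density by $s$ gives the $\chi_{m+1}$ density, and so
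$$e=1+\frac{\mathcal L(u_++u_-)(\tau)}{2c}.\tag{9}$$

Our first lemma concentrates the saving near $\tau=0$. Exponential growth of the cost with $K^2$ is familiar from Gaussian deconvolution; see, for example, Batenkov, Demanet & Mhaskar (2018). The contour shift in the proof is the one that links the classical integral representations of the modified Bessel function of imaginary order.

**Lemma 3.** *Fix an integer $M\ge3$. For all large $K$ there is a radial $C^1$ function $W$ on $\mathbb R^q$ such that $\mathcal LW$ is a probability density and*
$$\int|\tau|\,\mathcal LW(\tau)\,d\tau\le1,\qquad \mathcal LW(0)\ge(1-\delta)\omega_qK^q,\qquad |W|+|\nabla W|\le\frac{K^Ce^{\pi K^2/4}}{(1+|y|)^{M}}.$$

*Proof. The target.* Approximate the indicator of $\{|\xi|<1/2\}$ by a smooth radial function supported inside that ball. Square its inverse Fourier transform and normalize. This gives a Schwartz probability density $f$ with $f(0)>(1-\delta)\omega_q$ and $\hat f(\xi)=\chi(|\xi|^2)$, for a real $\chi\in C_c^\infty(-1,1)$.

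Write $\chi(x)=\int e^{ixu}k(u)\,du$. Then $k$ is entire, and $|k^{(j)}(z)|\le C_{j,l}(1+|z|)^{-l}e^{|\operatorname{Im}z|}$ for all $j,l$. With $N=K^2/2$ and $x=|\xi|^2/2$, the Fourier transform of $K^qf(K\tau)$ is $\chi(x/N)$.

*A signed normal mixture.* For a large fixed integer $l$, let $j_0=2l+4$ and define the entire function
$$k_N(t)=N\cosh t\ \exp(-t^{2j_0})\sum_{j<j_0}\frac{k^{(j)}(Nt)\{N(\sinh t-t)\}^j}{j!}.$$
With $u=\sinh t$, put $d_N(u)=k_N(t)/\cosh t-Nk(Nu)$. We claim that
$$|d_N^{(i)}(u)|\le CN^{-1}(1+|u|)^{-l}\qquad(u\in\mathbb R,\ 0\le i\le l).\tag{10}$$
For complex $u$ with $|u|\le2N^{-1/2}$ and $|\operatorname{Im}u|\le1/N$, we have $N(u-t)=O(N^{-1/2})$. Taylor's theorem gives $d_N=O(N^{1-j_0/2})$ there. Cauchy's estimate then proves (10) for real $|u|\le N^{-1/2}$. For larger $|u|$, each of the two terms of $d_N$ satisfies (10), by the rapid decay of the $k^{(j)}$ and of $\exp(-t^{2j_0})$.

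For $x\ge0$, we have $|e^{ix\sinh t}|\le1$ on $0\le\operatorname{Im}t\le\pi/2$. On this strip $|k_N(t)|\le N^Ce^{\pi N/2}e^{-(\operatorname{Re}t)^2}$. Shifting the contour gives
$$\chi(x/N)+\int e^{ixu}d_N(u)\,du=\int e^{ix\sinh t}k_N(t)\,dt=\int e^{-x\cosh t}k_N(t+i\pi/2)\,dt .$$
Let $\nu$ be the signed measure on $[1,\infty)$ obtained as the image of $\operatorname{Re}k_N(t+i\pi/2)\,dt$ under $\cosh$. Take real parts and invert the Fourier transform in $\xi$. If $l$ is large enough, (10) yields
$$\Big|\int\phi_v(\tau)\,\nu(dv)-K^qf(K\tau)\Big|\le CN^{-1}(1+|\tau|)^{-q-2M}.$$

The function $\int_1^\infty\phi_v(\tau)v^{-M-1}dv$ is of exact order $(1+|\tau|)^{-q-2M}$. Add $C'N^{-1}v^{-M-1}dv$ to $\nu$, with $C'$ large enough to make $F_1=\int\phi_v\,\nu(dv)$ nonnegative. Then
$$\int F_1\to1,\qquad\int|\tau|F_1\to0,\qquad K^{-q}F_1(0)\to f(0),\qquad\int v^{M/2}\,|\nu|(dv)\le K^Ce^{\pi K^2/4}.$$

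*Inverting $\mathcal L$.* Let $k_*(y)$ be a multiple of $(1-|y|^2)^{(m-1)/2}1_{|y|<1}$. The integral $\int_{|y|}^\infty(s^2-|y|^2)^{(m-1)/2}se^{-s^2/2}ds$ is proportional to $e^{-|y|^2/2}$, so the multiple can be chosen to give $Ek_*(y/R)=\phi_1(y)$. Consequently,
$$\mathcal L\{r^{-q}k_*(\cdot/r)\}=\phi_{1+r^2}.$$

Fix a smooth probability density $g$ with compact support in $(1,1+\delta')$. For $v\ge1$, set
$$W_v(y)=\int(vs-1)^{-q/2}k_*\big(y/\sqrt{vs-1}\big)\,g(s)\,ds .$$
Then $v^{q/2}W_v(\sqrt v\,y)$ is the integral of $r^{-q}k_*(y/r)$ against $2rg(r^2+1/v)\,dr$. These mixing densities are uniformly smooth and are supported in one compact subset of $(0,\infty)$. The integrals therefore have uniformly bounded supports and $C^1$ norms. Indeed, near $y=0$ the function $k_*$ is smooth, and elsewhere we may substitute $r=|y|r'$ before differentiating. Hence
$$|W_v|+|\nabla W_v|\le Cv^{M/2}(1+|y|)^{-M}.$$

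Put $W=\int W_v\,\nu(dv)$. Then $\mathcal LW(\tau)=\int s^{-q/2}F_1(\tau/\sqrt s)g(s)\,ds$. Taking $\delta'$ small and dividing by $\int F_1$ completes the proof. ∎

The next lemma will control the loss of coverage. Write $y=(y_1,y')$ and $W^0(y')=\int W(y_1,y')\,dy_1$. Let $V\sim N(0,\kappa(I_q-\rho^2e_1e_1^T))$ be independent of $R$. Its components $V_1$ and $V'$ are independent.

**Lemma 4.** *There are smooth, even, nonnegative functions $w$ and $\bar w$ on $\mathbb R$ with the following properties.*

(a) *$\int w=1$, $w$ vanishes to infinite order at 0, and $w^{(i)}(y)=O(|y|^{-3-i})$ for every $i\ge0$.*

(b) *$\int\bar w\le1+2\delta$, $\bar w(y)\asymp(1+y^2)^{-1}$, and $|\bar w'|\le C\bar w$.*

(c) *For every $W$ from Lemma 3, all $z\in\mathbb R$ and all $\tau'\in\mathbb R^{q-1}$,*
$$E\Big\{w\Big(\frac zR\Big)W^0\Big(\frac{\tau'+V'}R\Big)\Big\}\le\frac{E\,\bar w(z/R)}{\gamma_qE(R)}.$$

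*Proof.* Put $f_t(y)=|y|^{-1}e^{-t^2/(2y^2)}$, with $f_t(0)=0$. For $t'>t$, Frullani's integral gives $\int(f_t-f_{t'})=2\log(t'/t)$. Define
$$w=\frac{f_1-f_L}{2\log L},\qquad \bar w=w+C_0\frac{f_L-f_{2L}}{2\log L}+\frac{\delta}{\pi(1+y^2)}.$$
We prove (c) for a constant $C_0$ that does not depend on $L$. Then (a) and (b) hold for a large fixed $L$.

The case $z=0$ is trivial. Otherwise put
$$\lambda_t=1+t^2/z^2,\qquad g(\lambda)=\lambda^{-(m+2)/2},\qquad F^0=\int\mathcal LW\,d\tau_1,\qquad Q(\lambda)=\gamma_q(F^0*\phi_{\kappa\lambda-1})(\sqrt\lambda\,\tau').$$
We have $F^0(\tau')=E\{RW^0((\tau'+U')/R)\}$. Rescaling the integral over $R$ by $\sqrt{\lambda_t}$ gives
$$E\Big\{f_t\Big(\frac zR\Big)W^0\Big(\frac{\tau'+V'}R\Big)\Big\}=\frac{g(\lambda_t)Q(\lambda_t)}{\gamma_q|z|},\qquad Ef_t\Big(\frac zR\Big)=\frac{g(\lambda_t)E(R)}{|z|}.$$
Since $\kappa\lambda-1\ge c^2$, we have $0\le Q\le1$ on $[1,\infty)$. On $[1,2]$, differentiation gives $|Q'|\le C\int(1+|y'|)F^0(y')\,dy'\le C$, uniformly in $\tau'$ and $W$. Therefore
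$$g(\lambda_1)Q(\lambda_1)-g(\lambda_L)Q(\lambda_L)\le g(\lambda_1)-g(\lambda_L)+Cg(\lambda_L)\min(1,\lambda_L-1).$$
Finally, $g(\lambda_L)-g(\lambda_{2L})\ge\frac35g(\lambda_L)\min(1,\lambda_L-1)$. This proves (c). ∎

**Choice of constants.** Put
$$K^2=\frac{1-\delta}{\pi}\log\frac1\epsilon,\qquad A=\epsilon^{-\delta/5},\qquad\zeta=\epsilon^{1/4+\delta/5},\qquad a_0^2=\frac{2(1-\delta)\kappa\epsilon}{m+1},\qquad h=\rho c .$$
Fix an integer $j\ge5/\delta$, and let $M=j+q+2$. From now on, $W$ denotes the function of Lemma 3 multiplied by $4(1-3\delta)ha_0\gamma_qE(R)$. For small $\epsilon$,
$$|W|+|\nabla W|\le\zeta(1+|y|)^{-M}.$$
Write $w_A(y)=A^{-1}w(y_1/A)$, and define $\bar w_A$ similarly. Also put
$$\Lambda(y)=(1+y_1^2/A^2)^{-1},\qquad\mathcal Tf(\tau)=Ef((\tau+V)/R).$$
The operator $\mathcal T$ will describe first-order changes in coverage. All estimates below are uniform in $\tau$.

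**Spreading the loss of coverage.** Define
$$\Pi f(y)=2h\sum_{i\in\mathbb Z}f(y+2ihe_1),\qquad W^*(y)=\frac{w_A(y)\,\Pi W(y+he_1)}{\Pi w_A(y)}.$$
Poisson summation shows that $\Pi w_A=1+O(A^{-j})$, with bounded derivative. We claim that
$$\mathcal TW^*\le4(1-3\delta)ha_0\,\mathcal T\bar w_A+o(\epsilon).\tag{11}$$

Replacing the denominator of $W^*$ by 1 causes an error $O(\zeta A^{-j})=o(\epsilon)$. Write $\Pi W(y+he_1)=W^0(y')+W^1(y)$, where $W^1$ is periodic in $y_1$ with mean zero. Lemma 4(c), applied conditionally on $V_1$, bounds $\mathcal T(w_AW^0)$ by the main term of (11).

To bound $\mathcal T(w_AW^1)$, condition on $z=\tau_1+V_1$. The contribution vanishes if $z=0$. Otherwise $(\tau+V)/R$ has, on the half-space $y_1z>0$, the density
$$p(y)=C|y_1|^{-1}s^{m+q}e^{-s^2/2}\phi_\kappa(sy'-\tau'),\qquad s=z/y_1 .$$
Since $y_1\partial_1s=-s$, we have $|\partial_1^ip|\le C|y_1|^{-1-i}(1+|y'|)^i$ for $i\le j$, uniformly in $z$ and $\tau'$. The $j$-fold periodic antiderivative of $W^1$ with mean zero is bounded by $C\zeta(1+|y'|)^{1-M}$. Integrate by parts $j$ times in $y_1$. Lemma 4(a) removes the boundary terms and gives
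$$\Big|\int w_AW^1p\Big|\le C\zeta A^{-j-1}\int(1+|y'|)^{1-M+j}\,dy'=o(\epsilon).$$
This proves (11).

**The interval.** The function $\Omega(y)=W(y+he_1)-W^*(y)$ satisfies $\Pi\Omega=0$. We may therefore define
$$f_+(y)=\sum_{i\ge0}\Omega(y+(2i+1)he_1)=-\sum_{i<0}\Omega(y+(2i+1)he_1),\qquad f_-=-W-f_+ .$$
Telescoping gives
$$f_++f_-=-W,\qquad f_+(y-he_1)+f_-(y+he_1)=-W^*(y).\tag{12}$$
Moreover,
$$|\Omega|+|\partial_1\Omega|\le C\zeta\{(1+|y_1|)^{-3}+A^{-1}(1+|y_1|/A)^{-3}\}.$$
Using the first series for $y_1\ge0$ and the second for $y_1<0$, we obtain $|f_\pm|+|\partial_1f_\pm|\le C\zeta\Lambda$. Since $W$ and $W^*$ are even, replacing $f_\pm(y)$ by $\{f_\pm(y)+f_\mp(-y)\}/2$ preserves (12) and these bounds. We make this replacement.

In (8), take
$$u_\pm(y)=c\epsilon\mp a(y_1)+f_\pm(y),\qquad a(y_1)=2(1-2\delta)a_0\int_0^{y_1/A}\bar w(t)\,dt .$$
Then $u_+(-y)=u_-(y)$ and $|a|\le a_0$. Hence
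$$|u_\pm|\le a_0+c\epsilon+C\zeta\Lambda\le C\zeta,\qquad|\partial_1u_\pm|\le C\zeta\Lambda .\tag{13}$$
By (9), $e=1+\epsilon-\mathcal LW/(2c)\le1+\epsilon$ everywhere. At $\tau=0$,
$$1-e\ge(1-3\delta)(1-\delta)^{(q+3)/2}\rho\,C_q\sqrt\epsilon\,\{\log(1/\epsilon)\}^{q/2}-\epsilon .\tag{14}$$

**Coverage.** Write $\hat\tau=\tau+\rho(X-\theta)e_1+V_0$, where $V_0\sim N(0,I_q-\rho^2e_1e_1^T)$ is independent of $(X,S)$. Put $\xi=(X-\theta)/S$ and $Y_0=(\tau+V_0)/S$, so that $\hat\tau/S=Y_0+\rho\xi e_1$.

By (13), the functions $\xi\pm u_\pm(Y_0+\rho\xi e_1)$ are strictly increasing in $\xi$. Thus $\theta\in J$ if and only if $-c-\tilde u_+\le\xi\le c+\tilde u_-$, where $\tilde u_\pm$ are the functions of $Y_0$ determined by
$$\tilde u_\pm=u_\pm\big(Y_0\mp\rho(c+\tilde u_\pm)e_1\big).$$
Bounded shifts change $\Lambda$ by bounded factors. So, with $\Lambda=\Lambda(Y_0)$,
$$\tilde u_\pm=u_\pm(Y_0\mp he_1)+O(\zeta^2\Lambda),\qquad\tilde u_\pm^2\le a_0^2+C\epsilon^{3/2}+C\zeta^2\Lambda,\qquad|\tilde u_\pm|^3\le C\epsilon^{3/2}+C\zeta^3\Lambda .$$
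Conditioning on $(Y_0,S)$ gives the exact formula
$$\Pr(\theta\in J)-(1-\alpha)=E\Big\{S\phi_1(cS)\sum_\pm\int_0^{\tilde u_\pm}e^{-S^2(cv+v^2/2)}dv\Big\}.$$
On $\{S\le|\log\epsilon|\}$, each integral equals $\tilde u_\pm-cS^2\tilde u_\pm^2/2+O(|\tilde u_\pm|^3\log^4\epsilon)$. The complementary event contributes $o(\epsilon)$, both to the exact formula and to this expansion.

Weighting the law of $S$ by $S\phi_1(cS)$ turns it into the law of $R/\sqrt\kappa$, whose second moment is $(m+1)/\kappa$. Using (12), we obtain
$$\frac{\Pr(\theta\in J)-(1-\alpha)}{E\{S\phi_1(cS)\}}\ge2c\epsilon-\frac{c(m+1)a_0^2}\kappa+\mathcal T\Xi(\sqrt\kappa\,\tau)-o(\epsilon),$$
where
$$\Xi(y)=a(y_1+h)-a(y_1-h)-W^*(y)-C\zeta^2(\log^2\epsilon)\Lambda(y).$$
By Lemma 4(b),
$$a(y_1+h)-a(y_1-h)=4\{1-2\delta+O(1/A)\}ha_0\bar w_A(y).$$
The last term of $\Xi$ is $o(a_0)\bar w_A$, because $\zeta^2A\log^2\epsilon=o(\sqrt\epsilon)$. Hence (11) gives $\mathcal T\Xi\ge-o(\epsilon)$. It follows that
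$$\Pr(\theta\in J)\ge1-\alpha+\{2c\delta-o(1)\}\,\epsilon\,E\{S\phi_1(cS)\},\tag{15}$$
uniformly in $\tau$. Thus $J\in\mathcal A(\epsilon)$ for small $\epsilon$. Letting $\epsilon\downarrow0$ and then $\delta\downarrow0$ in (14) completes the proof of Theorem 1. ∎

## Appendix D: Proof of Theorem 3

For $q=1$, the interval of Appendix C meets every requirement of $\mathcal D$ except that it need not equal $I$ for large $|\hat\tau|/S$. We truncate it in two stages.

First multiply $u_\pm-c\epsilon$ by $\chi(\epsilon y)$. Here $\chi$ is smooth and even, takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $|y|\ge1/\epsilon$ we have $\Lambda\le A^2\epsilon^2$, and $a_0\epsilon=O(\epsilon^{3/2})$. So both $u_++u_-$ and $u_+(y-h)+u_-(y+h)$ change by $o(\epsilon)$, uniformly in $y$. The bounds (13) persist, with an extra $O(\epsilon^{3/2})$ in the derivative bound. Consequently (15) still holds, and $e$ changes by $o(\epsilon)$. Call the resulting interval $J'$.

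Now fix $\epsilon$ and put $d_1=2/\epsilon$. For $d>d_1$, let $J_d$ equal $J'$ when $|\hat\tau|/S<d$, and $I$ otherwise. Then $J_d\in\mathcal D$. Since $u_\pm=c\epsilon$ for $|y|\ge d_1$, the intervals $J_d$ increase with $d$ and are contained in $J'$. It remains to check their coverage. We have
$$\Pr(\theta\in J_d)-(1-\alpha)\ge\Pr\big(d_1<|\hat\tau|/S<d,\ c<\xi\le c+c\epsilon\big)-\Pr(|\hat\tau|/S\le d_1).$$
For large $|\tau|$, the last probability is at most $e^{-k\tau^2}$, where $k>0$ does not depend on $d$. If $d$ is large and $|\tau|\ge d$, the first event contains
$$\{2|\tau|/d\le S\le3|\tau|/d,\ |V_0|\le1,\ c<\xi\le c+c\epsilon\}.$$
For large $|\tau|$, this event has probability at least $e^{-C\tau^2/d^2}$, with $C$ independent of $d$.

Fix a large $d_0$ with $C/d_0^2<k$. The coverage of $J_{d_0}$ is then at least $1-\alpha$ outside a compact set of values of $\tau$. By monotonicity, the same holds for every $d\ge d_0$. On that compact set, $\Pr(|\hat\tau|/S\ge d)\to0$ uniformly as $d\to\infty$. The strict margin in (15) therefore gives coverage at least $1-\alpha$ there too, once $d$ is large.

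We have obtained a member of $\mathcal D\cap\mathcal A(\epsilon+o(\epsilon))$ that satisfies (14) up to $o(\epsilon)$. Run the construction with $(1-\delta)\epsilon$ in place of $\epsilon$, and let $\epsilon\downarrow0$ and then $\delta\downarrow0$. The matching upper bound is part of Theorem 1. ∎
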